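# A Short Proof of the Phase Transition of Regret for Logistic Regression with Large Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online learner assigns probabilities to $T$ binary labels, one at a time. Its regret is the amount by which its logarithmic loss exceeds that of the best expert. We consider logistic experts with $d$-dimensional weights of norm at most $R$, and features that are drawn uniformly from the unit sphere and announced in advance. Drmota, Jacquet, Wu and Szpankowski (2026) showed that for large $R$ the average minimax regret lies between $(d-1)\log T$ and $(d+1)\log T$, up to lower-order terms, and they gave corresponding bounds for the average Shtarkov sum. We give a short, self-contained proof of both statements in a stronger form. Both lower bounds come from one random direction, Jensen's inequality and two elementary integrals, with no packing, union bound or concentration inequality. The upper bounds come from a known count of regions of a hyperplane arrangement. A separate argument then closes the gap: for $d\ge3$ and all $R\ge T$, the average regret is $(d-1)\log T+O(1)$.

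**Keywords:** Online learning, minimax regret, Shtarkov sum, logistic regression, hyperplane arrangements

## 1. Introduction

The regret of logistic regression under logarithmic loss is well understood when the weights are bounded (Foster et al., 2018; Shamir, 2020). Large weights are harder to handle, because the experts become nearly deterministic. Drmota et al. (2026a) discovered that the growth of the fixed-design regret saturates once the weight radius reaches the number of rounds. The purpose of this paper is to give a simple proof of their theorem.

We first describe the game. The learner is shown features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$ on the unit sphere $\mathbb S$ of $\mathbb R^d$. In round $t$ it announces a distribution on $\{-1,1\}$, sees the label $y_t$, and pays minus the logarithm of the probability it gave to $y_t$. The expert with weight $\mathbf w\in\mathbb R^d$ gives the sequence $y^T=(y_1,\dots,y_T)$ the probability

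$$P(y^T|\mathbf x^T,\mathbf w)=\prod_{t=1}^T p(y_t\langle\mathbf w,\mathbf x_t\rangle),\qquad p(z)=\frac1{1+e^{-z}}.$$

For $0<R\le\infty$, the *Shtarkov sum* is

$$S^R(\mathbf x^T)=\sum_{y^T\in\{-1,1\}^T}M(y^T),\qquad M(y^T)=\sup_{\|\mathbf w\|\le R}P(y^T|\mathbf x^T,\mathbf w).$$

A strategy amounts to a distribution $Q$ on label sequences, and its worst-case regret is $\max_{y^T}\log(M(y^T)/Q(y^T))$. This is smallest when $Q$ is proportional to $M$. The *fixed-design minimax regret* is therefore $r^R(\mathbf x^T)=\log S^R(\mathbf x^T)$ (Shtarkov, 1987).

Throughout, the features are independent and uniform on $\mathbb S$, and all constants depend only on $d$. The main result of Drmota et al. (2026a, Theorems 5 and 6) is that there are $c_1,c_2,c_3>0$ such that, for large $T$,

$$c_1T^{d-1}(\log T)^{-(d-1)}\le \mathbf E[S^R(\mathbf x^T)]\le c_2T^{d+1}(\log T)^{3(d-1)}\tag{1}$$

uniformly for $T\le R\le\infty$, and

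$$(d-1)\log T-O\Big(\frac{\log T}{\log\log T}\Big)\le\mathbf E[r^R(\mathbf x^T)]\le(d+1)\log T+O(\log\log T)\tag{2}$$

uniformly for $c_3T\log T\le R\le\infty$.

### 1.1. Related Work

Fixed-design regret bounds of order $d\log T$ for unrestricted weights were obtained by Drmota et al. (2024) and Qian et al. (2024). The former paper also introduced splittable label sequences and counted them to get a lower bound for $R=\infty$. Below the transition, Drmota et al. (2026b) used Fourier analysis to show that, for $d\ge2$ and features uniform in the ball, the average regret is $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$ when $1\le R\le O(T/\log^{4.5}T)$.

The original proof of the upper bounds in (1) and (2) uses sphere coverings, Mellin transforms and concentration estimates. This half has since been superseded. Using hyperplane arrangements, Chardon et al. (2026, Theorem 4.1) proved that $S^\infty(\mathbf x^T)\le\sum_{j\le d}\binom Tj$ for every design. We include a full proof of their bound and claim no novelty for it.

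For the lower bounds, the only proof we know is that of Drmota et al. (2026a). It constructs a packing of the sphere and shows by a union bound that, with high probability, no two packing points induce the same labels. This gives the lower bound in (1). The regret needs a second argument, with a binomial tail estimate, another union bound and a larger radius.

Our replacement adapts an idea from Bayesian learning theory. There one studies the prior mass of the hypotheses consistent with a random target (Haussler et al., 1994), and bounds its expected logarithm by Jensen's inequality (see also Haussler and Opper, 1997).

### 1.2. Summary of Contributions

Our results can be summarized as follows.

**Theorem 1 (Informal)** *Let $T\le R\le\infty$.*

(i) *The bounds (1) and (2) hold in the stronger form*
$$(d-1)\log T-O(1)\le\mathbf E[r^R(\mathbf x^T)]\le\log\mathbf E[S^R(\mathbf x^T)]\le d\log(T+1).$$

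(ii) *For $d\ge3$, both middle terms equal $(d-1)\log T+O(1)$.*

Part (i), and with it all of (1) and (2), is proved completely in Section 2. The simplification is to bound the regret first, and to average over a random direction instead of selecting a packing. Directions that induce the same labels then need not be excluded: we divide by their measure. Part (ii) is a supplement, proved in Section 3, and is not needed for (1) or (2).

## 2. Main Results

We begin with notation and two integrals, then prove the lower and upper bounds, and finally collect them. We assume $d\ge2$. For $d=1$ the lower bounds are trivial because $S^R\ge1$, and Proposition 4 applies unchanged.

**Splittable Sequences.** A direction $\mathbf u\in\mathbb S$ induces the *splittable* label sequence

$$y(\mathbf u)=(\operatorname{sign}\langle\mathbf u,\mathbf x_t\rangle)_{1\le t\le T},$$

where $\operatorname{sign}0=1$. Suppose that $\mathbf u,\mathbf v\in\mathbb S$ are fixed and make an angle $\theta$. The projection of $\mathbf x_t$ onto a plane containing $\mathbf u$ and $\mathbf v$ has a uniformly distributed direction, and the two signs disagree on two arcs of length $\theta$. By independence of the features,

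$$\mathbf P\big(y(\mathbf u)=y(\mathbf v)\big)=(1-\theta/\pi)^T.\tag{3}$$

**Geometry: A Random Angle.** The angle $\theta$ between a uniform point of $\mathbb S$ and an independent unit vector has density $\kappa\sin^{d-2}\theta$ on $[0,\pi]$, where $\kappa=\kappa_d$ is the normalizing constant.

**Lemma 2** *For $\rho>0$ and $T\ge1$,*

$$\mathbf E\big[e^{-\rho|\cos\theta|}\big]\le\frac{\pi\kappa}{\rho}\qquad\text{and}\qquad\mathbf E\big[(1-\theta/\pi)^T\big]\le\kappa\,(d-2)!\Big(\frac\pi T\Big)^{d-1}.$$

**Proof** Since $\sin\theta\le1$ and $|\cos\theta|\ge\frac2\pi|\theta-\frac\pi2|$, the first expectation is at most $\kappa\int_{\mathbb R}e^{-2\rho|s|/\pi}ds$. Since $\sin\theta\le\theta$, the second is at most $\kappa\int_0^\infty e^{-T\theta/\pi}\theta^{d-2}d\theta$. These are the stated values. ■

**Lower Bounds for the Average Regret and Shtarkov Sum.** Put $K_d=\pi\kappa+\log\big(\kappa\,(d-2)!\,\pi^{d-1}\big)$.

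**Proposition 3** *For $1\le T\le R\le\infty$,*
$$\log\mathbf E[S^R(\mathbf x^T)]\ge\mathbf E[r^R(\mathbf x^T)]\ge(d-1)\log T-K_d.$$

**Proof** The first inequality is Jensen's. For the second, let $\mathbf u,\mathbf v$ be uniform on $\mathbb S$, independent of each other and of the features. Let $q$ be the conditional distribution of $y(\mathbf u)$ given $\mathbf x^T$. The weight $T\mathbf u$ is admissible, so for every $\mathbf x^T$,

$$S^R(\mathbf x^T)\ge\sum_{y^T:\,q(y^T)>0}M(y^T)=\mathbf E_{\mathbf u}\left[\frac{M(y(\mathbf u))}{q(y(\mathbf u))}\right]\ge\mathbf E_{\mathbf u}\left[\frac{P(y(\mathbf u)|\mathbf x^T,T\mathbf u)}{q(y(\mathbf u))}\right].$$

Take logarithms and average over the features. Two applications of Jensen's inequality give

$$\begin{aligned}\mathbf E[r^R(\mathbf x^T)]&\ge\mathbf E\big[\log P(y(\mathbf u)|\mathbf x^T,T\mathbf u)\big]-\mathbf E\big[\log q(y(\mathbf u))\big]\\&\ge-T\,\mathbf E\big[\log\big(1+e^{-T|\langle\mathbf u,\mathbf x_1\rangle|}\big)\big]-\log\mathbf E\big[q(y(\mathbf u))\big].\end{aligned}$$

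By $\log(1+s)\le s$ and Lemma 2, the first term is at least $-\pi\kappa$. For the second term, (3) and Lemma 2 give

$$\mathbf E\big[q(y(\mathbf u))\big]=\mathbf P\big(y(\mathbf v)=y(\mathbf u)\big)=\mathbf E\big[(1-\theta/\pi)^T\big]\le\kappa\,(d-2)!\Big(\frac\pi T\Big)^{d-1}.$$

The claim follows. ■

**Upper Bound for the Shtarkov Sum.** We use the classical fact that $T$ affine hyperplanes cut $\mathbb R^d$ into at most $\sum_{j=0}^d\binom Tj$ open regions. To see this, let $N(T,d)$ be the largest possible number. The last hyperplane adds at most one region for each piece into which the others cut it. Hence $N(T,d)\le N(T-1,d)+N(T-1,d-1)$, and the bound follows by induction from $N(0,d)=N(T,0)=1$.

**Proposition 4 (Chardon et al., 2026)** *For every $\mathbf x^T$ and every $R\le\infty$,*
$$S^R(\mathbf x^T)\le\sum_{j=0}^d\binom Tj\le(T+1)^d.$$

**Proof** Let $Z_1,\dots,Z_T$ be independent with distribution function $p$, and define the random set

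$$C(y^T)=\{\mathbf w\in\mathbb R^d:\ y_t(\langle\mathbf w,\mathbf x_t\rangle-Z_t)>0\text{ for all }t\}.$$

Since $1-p(z)=p(-z)$, every $\mathbf w$ satisfies

$$P(y^T|\mathbf x^T,\mathbf w)=\mathbf P\big(\mathbf w\in C(y^T)\big)\le\mathbf P\big(C(y^T)\ne\emptyset\big).$$

Take the supremum over $\mathbf w$ and sum over $y^T$. This bounds $S^R(\mathbf x^T)$ by the expected number of nonempty sets $C(y^T)$. These sets are exactly the regions cut out by the $T$ hyperplanes $\langle\mathbf w,\mathbf x_t\rangle=Z_t$. ■

**Summary of Main Theorems.** Propositions 3 and 4 together give the following.

**Theorem 5** *Let $d\ge2$ and let the features be independent and uniform on $\mathbb S$. For all $T\ge1$ and $T\le R\le\infty$,*

$$e^{-K_d}\,T^{d-1}\le\mathbf E[S^R(\mathbf x^T)]\le(T+1)^d$$

*and*

$$(d-1)\log T-K_d\le\mathbf E[r^R(\mathbf x^T)]\le d\log(T+1).$$

In particular, (1) and (2) hold for $T\ge3$ with $c_1=e^{-K_d}$, $c_2=2^d$ and $c_3=1$. **This completes the proof of the main theorem of Drmota et al. (2026a).**

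The next result shows that it is the lower bound that has the correct exponent.

**Theorem 6** *In the setting of Theorem 5, the following hold as $T\to\infty$, uniformly for $T\le R\le\infty$. If $d\ge3$, then*

$$\mathbf E[S^R(\mathbf x^T)]=\Theta(T^{d-1})\qquad\text{and}\qquad\mathbf E[r^R(\mathbf x^T)]=(d-1)\log T+O(1).$$

*If $d=2$, then $\mathbf E[S^R(\mathbf x^T)]=O(T\log T)$ and $\mathbf E[r^R(\mathbf x^T)]=\log T+O(\log\log T)$.*

## 3. Analysis of the Exact Order

This section proves Theorem 6. By Proposition 3 and monotonicity in $R$, it suffices to bound $\mathbf E[S^\infty(\mathbf x^T)]$ from above. For $W\subset\mathbb R^d$ write

$$S(W)=\sum_{y^T}\sup_{\mathbf w\in W}P(y^T|\mathbf x^T,\mathbf w).$$

This set function is monotone and subadditive, so we will cover $\mathbb R^d$ by sets with $\mathbf E[S(W)]=O(1)$ and count them. Localization of this kind is standard (Cesa-Bianchi and Lugosi, 2001; Mourtada, 2023), as is the use of Fisher information to choose the size of the sets (Rissanen, 1996).

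### 3.1. Local Bounds for the Shtarkov Sum

We use bounded cells for moderate weights and truncated cones for large ones.

**Lemma 7** *For $\mathbf v\in\mathbb R^d$ and $0<\varepsilon\le1/2$, let*
$$B(\mathbf v,\varepsilon)=\{(1+a)\mathbf v+\mathbf b:\ (a,\mathbf b)\in[-\varepsilon,\varepsilon]^{d+1}\}.$$
*There is a constant $C$, depending only on $d$, such that*
$$\mathbf E[S(B(\mathbf v,\varepsilon))]\le2^{d+1}\exp\left(\frac{CT\varepsilon^2}{\max(1,\|\mathbf v\|)}\right).$$

**Proof** Put $z_t=\langle\mathbf v,\mathbf x_t\rangle$ and $\eta_t=y_t\,p(-y_tz_t)$. The function $\log p$ is concave with derivative $p(-z)$, so its tangent lines give

$$P(y^T|\mathbf x^T,\mathbf v+\mathbf h)\le P(y^T|\mathbf x^T,\mathbf v)\exp\Big(\sum_{t=1}^T\eta_t\langle\mathbf h,\mathbf x_t\rangle\Big).$$

For $\mathbf h=a\mathbf v+\mathbf b$ the exponent is linear in $(a,\mathbf b)$. It is therefore largest at one of the $2^{d+1}$ corners of the cube. Bound this maximum by the sum over the corners, sum over $y^T$, and average over the features. We obtain

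$$\mathbf E[S(B(\mathbf v,\varepsilon))]\le\sum_{\text{corners}}\big(\mathbf E[e^{\xi}]\big)^T,\qquad\xi=\eta_1\langle a\mathbf v+\mathbf b,\mathbf x_1\rangle,\tag{4}$$

where $y_1$ is now random and equals $1$ with probability $p(z_1)$ given $\mathbf x_1$.

Given $\mathbf x_1$, the variable $\eta_1$ has mean $0$ and variance $p(z_1)p(-z_1)\le e^{-|z_1|}$. Moreover $|\eta_1|\le1$ and $|\langle a\mathbf v+\mathbf b,\mathbf x_1\rangle|\le\varepsilon(|z_1|+\sqrt d)$. From $e^\xi\le1+\xi+\xi^2e^{|\xi|}$ and $\varepsilon\le1/2$ we get

$$\mathbf E[e^\xi\,|\,\mathbf x_1]\le1+\varepsilon^2(|z_1|+\sqrt d)^2\,e^{(|z_1|+\sqrt d)/2}\,e^{-|z_1|}\le1+C'\varepsilon^2e^{-|z_1|/4}.$$

By Lemma 2, $\mathbf E[e^{-|z_1|/4}]\le\min(1,4\pi\kappa/\|\mathbf v\|)$. Substituting in (4) and using $1+s\le e^s$ proves the lemma. ■

**Lemma 8** *For $\|\mathbf v\|=T$, let $D(\mathbf v)=\{\lambda\mathbf w':\ \lambda\ge1,\ \|\mathbf w'-\mathbf v\|\le1\}$. Then*
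$$\mathbf E[S(D(\mathbf v))]\le\exp(e\pi\kappa).$$

**Proof** Put $z_t=\langle\mathbf v,\mathbf x_t\rangle$ and $s_t=\operatorname{sign}z_t$, and let $\mathbf w\in D(\mathbf v)$. If $|z_t|\ge1$, then $s_t\langle\mathbf w,\mathbf x_t\rangle\ge|z_t|-1$, and so

$$p(-s_t\langle\mathbf w,\mathbf x_t\rangle)\le e^{1-|z_t|}.$$

This inequality is trivially true if $|z_t|<1$. The other label, $s_t$, has probability at most $1$. Bounding each factor of the likelihood separately and summing over $y^T$ gives

$$S(D(\mathbf v))\le\prod_{t=1}^T\big(1+e^{1-|z_t|}\big).$$

By independence and Lemma 2, the expectation is at most $(1+e\pi\kappa/T)^T$. ■

### 3.2. Proof of the Sharp Upper Bound

Like Drmota et al. (2026a), we divide the weights into three ranges according to their norm. We have $S^\infty(\mathbf x^T)\le S_0+S_1+S_2$, where

$$S_0=S(\{\|\mathbf w\|\le1\}),\qquad S_1=S(\{1\le\|\mathbf w\|\le T\}),\qquad S_2=S(\{\|\mathbf w\|\ge T\}).$$

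For $0<\delta\le\rho$, the sphere of radius $\rho$ has a $\delta$-cover consisting of $O((\rho/\delta)^{d-1})$ of its points. Indeed, take a maximal $\delta$-separated subset. The open balls of radius $\delta/2$ around its points are disjoint and lie in a shell of volume $O(\delta\rho^{d-1})$.

#### 3.2.1. Upper Bound for $S_0$

Let $\varepsilon=1/(2\sqrt T)$. The unit ball is covered by $O(T^{d/2})$ cubes $\mathbf v+[-\varepsilon,\varepsilon]^d$, each contained in the corresponding cell $B(\mathbf v,\varepsilon)$. By Lemma 7,

$$\mathbf E[S_0]=O(T^{d/2})=O(T^{d-1}).$$

#### 3.2.2. Upper Bound for $S_1$

Fix $\rho=2^k\le T$ with $k\ge0$, and let $\varepsilon=\frac12\sqrt{\rho/T}$. For each integer $0\le j\le1/\varepsilon$, take an $(\varepsilon/2)$-cover of the sphere of radius $(1+j\varepsilon)\rho$. The union $V$ of these covers has size

$$|V|=O\big(\varepsilon^{-1}(\rho/\varepsilon)^{d-1}\big)=O\big(T^{d/2}\rho^{d/2-1}\big).$$

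Every $\mathbf w$ with $\rho\le\|\mathbf w\|\le2\rho$ can be written as $(1+a)\mathbf w'$, with $0\le a\le\varepsilon$ and $\mathbf w'$ on one of these spheres. Choose $\mathbf v\in V$ within $\varepsilon/2$ of $\mathbf w'$. Then $\|\mathbf w-(1+a)\mathbf v\|\le\varepsilon$, so $\mathbf w\in B(\mathbf v,\varepsilon)$.

For $\mathbf v\in V$ we have $T\varepsilon^2/\|\mathbf v\|\le1/4$, so by Lemma 7 each cell contributes $O(1)$. Summing over $k$,

$$\mathbf E[S_1]=O\Big(T^{d/2}\sum_{0\le k\le\log_2T}2^{k(d/2-1)}\Big)=\begin{cases}O(T^{d-1}),&d\ge3,\\ O(T\log T),&d=2.\end{cases}$$

#### 3.2.3. Upper Bound for $S_2$

Let $\mathbf v$ range over a $1$-cover of the sphere of radius $T$ with $O(T^{d-1})$ points. The sets $D(\mathbf v)$ cover $\{\|\mathbf w\|\ge T\}$, so Lemma 8 gives

$$\mathbf E[S_2]=O(T^{d-1}).$$

Adding the three estimates, $\mathbf E[S^\infty(\mathbf x^T)]$ is $O(T^{d-1})$ for $d\ge3$ and $O(T\log T)$ for $d=2$. Together with Proposition 3, this proves Theorem 6. ■
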